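# Face Lattices of Bounded Critical-Value Capacity

Claude

*Autonomous unpublished manuscript*

Seeger proved that the number of critical values of a linear form on the spherical section of a pointed polyhedral cone does not exceed the number of nonzero faces. We examine how far this estimate can be lowered by a bound that still depends only on the face lattice. Up to dimension four it cannot be lowered at all. In every dimension $n\ge5$ we construct proper polyhedral cones with arbitrarily many faces such that, on every proper cone with the same face lattice, every linear form has at most $c\,2^n$ critical values. Here $c$ is an absolute constant, and the order $2^n$ is optimal. We also obtain infinitely many combinatorial types of 4-polytopes whose number of equilibria is bounded by a single constant, whatever the shape and the center of mass.

*Keywords:* Polyhedral cone, critical value, complementarity problem, face lattice, realization space, static equilibrium.

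*2020 Mathematics Subject Classification:* 52B11, 52B05, 90C26, 90C33.

## 1. Introduction

Let $K$ be a nonzero closed convex cone in a Euclidean space $E$, with dual cone $K^*$, and let $y\in E$. A *critical point* of the problem
$$\min\{\langle y,x\rangle : x\in K,\ \|x\|=1\}$$
is a unit vector $x\in K$ such that $y-\langle y,x\rangle x\in K^*$. The corresponding numbers $\langle y,x\rangle$ form the set $\mathrm{LCV}(y,K)$ of *critical values*. Seeger [10] introduced the *critical-value capacity*
$$\mathfrak a(K)=\sup_{y\in E}\operatorname{card}[\mathrm{LCV}(y,K)].$$
For a pointed polyhedral cone he proved that
$$\mathfrak a(K)\le \mathfrak n(K), \tag{1}$$
where $\mathfrak n(K)$ is the number of nonzero faces, cf. [10, Theorem 2.9]. He showed that orthants attain (1) and asked which other classes of cones do.

The right-hand side of (1) depends only on the face lattice, and our subject is the best bound of this kind. A cone is *proper* if it is pointed and has nonempty interior. A *realization* of a proper polyhedral cone $K$ is a proper polyhedral cone $K'$ together with an isomorphism between the two face lattices. The best bound is then
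$$\mathfrak b(K)=\max\{\mathfrak a(K') : K'\text{ is a realization of }K\}.$$
A small value of $\mathfrak b(K)$ means that the incidences alone rule out many critical values, however the cone is shaped. Our main result is that $\mathfrak b(K)$ need not grow with $\mathfrak n(K)$.

**Theorem 1.1.** *There is an absolute constant $c$ with the following property. For each $n\ge5$ there are proper polyhedral cones $K\subseteq\mathbb R^n$ with arbitrarily large $\mathfrak n(K)$ and with $\mathfrak b(K)\le c\,2^n$.*

Neither the range of dimensions nor the order $2^n$ can be improved.

**Proposition 1.2.** *Let $K\subseteq\mathbb R^n$ be a proper polyhedral cone.*

(a) *If $n\le4$, then $\mathfrak b(K)=\mathfrak n(K)$.*

(b) *In every dimension, $\mathfrak b(K)\ge 2^n-1$.*

### 1.1. On equilibria of polytopes

The closest earlier work is phrased in terms of polytopes. Let $o$ be an interior point of a polytope $P$, thought of as a center of mass. A boundary point $z$ is an *equilibrium* if the hyperplane through $z$ orthogonal to $z-o$ supports $P$. The relative interior of a face contains at most one equilibrium. Domokos et al. [6] study the gap between the numbers of faces and of equilibria for homogeneous 3-polytopes. Nasonov, Panina and Siersma [7] give lower bounds for the number of equilibria when $o$ is chosen freely.

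Polytopes with an equilibrium on every face occur in Broadie's work on antiprisms [4]. Dobbins [5] deduced from the theory of midscribed polyhedra that every combinatorial type of 3-polytope contains such a polytope. He also constructed a 4-polytope in which, for every realization and every $o$, at least one face carries no equilibrium; see Pavlík [8] for a recent account. In our examples, all but boundedly many faces carry none.

**Corollary 1.3.** *There are a constant $c_0$ and infinitely many combinatorial types of 4-polytopes such that every polytope of these types has at most $c_0$ equilibria with respect to each interior point.*

We borrow from Dobbins the idea of finding an unfavorable polygon and forcing it to occur as a face. The "stamps" of Below [2] and Dobbins [5] prescribe any algebraic polygon up to projective equivalence. They do not suffice here, because their auxiliary faces grow in number with the polygon and might themselves carry critical points. We force instead a long polygon to be an orbit of one linear map, by means of a closed ring of prisms. Every auxiliary face is then controlled by that same polygon. Propagating constraints around a twisted ring is akin to the construction of Adiprasito and Ziegler [1]. The gluing and transmitting tools of Section 3.1 come from Richter-Gebert [9], and we prove the versions that we need.

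## 2. The three-dimensional case

For a polyhedral cone $K\subseteq E$, proper or not, put
$$Z(y,K)=\{u\in E : K\ni u\perp (y-u)\in K^*\}.$$
This set does not change if $E$ is replaced by $\operatorname{span}K$ and $y$ by its projection onto that subspace.

The face $F$ *associated* to $u\in Z(y,K)$ is the one containing $u$ in its relative interior. Since $y-u$ is nonnegative on $F$ and vanishes at $u$, it is orthogonal to $F$. Hence $u=\Pi^Fy$, where $\Pi^F$ is the orthogonal projector onto $\operatorname{span}F$. In particular, each face is associated to at most one element of $Z(y,K)$.

The positive critical values are exactly the norms of the nonzero elements of $Z(y,K)$. If a critical point $x$ has value $\sigma<0$, then $|\sigma|x$ is the metric projection of $-y$ onto $K$. So at most one critical value is negative, and
$$\operatorname{card}[\mathrm{LCV}(y,K)]\le \operatorname{card}[Z(y,K)]+2. \tag{2}$$

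The next lemma transfers the count from a cone to a subcone.

**Lemma 2.1.** *Let $C\subseteq K$ be polyhedral cones, $V$ a linear subspace, and $\Pi$ the orthogonal projector onto $V^\perp$. The number of $u\in Z(y,K)$ whose associated face $F$ satisfies*
$$V\subseteq\operatorname{span}F,\qquad F\subseteq V+C \tag{3}$$
*is at most $\operatorname{card}[Z(\Pi y,\Pi(C))]$.*

**Proof.** For such a $u$, the vector $v=y-u$ is orthogonal to $V$, so $v=\Pi y-\Pi u$. We have $\Pi u\in\Pi(C)$, $\langle v,\Pi u\rangle=0$, and $\langle v,\Pi x\rangle=\langle v,x\rangle\ge0$ for all $x\in C$. Thus $\Pi u\in Z(\Pi y,\Pi(C))$. Finally, $u=y-\Pi y+\Pi u$ is determined by $\Pi u$. □

We shall apply the lemma to copies of the cone
$$C_m=\operatorname{cone}\{x_0,\dots,x_m\}\subseteq\mathbb R^3,\qquad x_j=(1,\lambda^j,\mu^j), \tag{4}$$
where $m\ge2$ and
$$0<\mu<\lambda<1,\qquad \mu\ne\lambda^2. \tag{5}$$

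**Proposition 2.2.** *Under (5), there is a constant $c_1=c_1(\lambda,\mu)$ such that*
$$\operatorname{card}[Z(y,A(C_m))]\le c_1$$
*for every $m\ge2$, every linear map $A$ from $\mathbb R^3$ to a Euclidean space $E$, and every $y\in E$.*

**Proof.** Write $\mu=\lambda^s$, so that $s>1$ and $s\ne2$. The points $(\lambda^j,\mu^j)$ lie on the graph of the strictly convex function $t\mapsto t^s$. The facets of $C_m$ are therefore $\operatorname{cone}\{x_0,x_m\}$ and the cones $\operatorname{cone}\{x_j,x_{j+1}\}$.

If $A$ is not injective, then $A(C_m)$ has at most four faces. Suppose that $A$ is injective, and put $G=A^\top A$ and $\eta=A^\top y$. We must count the solutions of
$$C_m\ni u\perp(\eta-Gu)\in C_m^*.$$
Discard $u=0$, $u=G^{-1}\eta$, and the solutions associated to the faces generated by $\{x_0\}$, $\{x_m\}$, $\{x_0,x_1\}$ and $\{x_0,x_m\}$. This removes at most six solutions. Each remaining one is a positive multiple of
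$$x=(1-t)x_j+tx_{j+1},\qquad 0\le t<1,\quad 1\le j\le m-1.$$
Each index $j$ occurs at most twice, so it suffices to bound the number of indices that occur.

Complementarity shows that $\langle\eta,x\rangle>0$ and that
$$v=\langle Gx,x\rangle\,\eta-\langle\eta,x\rangle\,Gx$$
is a positive multiple of $\eta-Gu\ne0$. Write $x=(\xi_1,\xi_2,\xi_3)$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,\lambda,\mu)$. Then
$$\mu\lambda_a^j\le\xi_a\le\lambda_a^j\qquad(a=1,2,3). \tag{6}$$

*Step 1: The three numbers $w_a=v_a\xi_a$ have comparable size.* The vector $v$ vanishes on $x_j$ and is nonnegative on $x_{j\pm1}$. Hence $\nu_a=v_a\lambda_a^j$ satisfies
$$\sum_a\nu_a=0,\qquad \sum_a\nu_a\lambda_a\ge0,\qquad \sum_a\nu_a\lambda_a^{-1}\ge0 .$$
If one coordinate of a solution $\nu$ of this system vanishes, the other two are opposite, and the two inequalities force $\nu=0$. By compactness and (6), there is $\kappa=\kappa(\lambda,\mu)\in\,]0,1]$ such that
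$$\min_a|w_a|\ge\kappa\max_a|w_a|>0. \tag{7}$$

*Step 2: Expansion in monomials.* Put $\alpha_a=\eta_a\xi_a$ and $H_{ab}=G_{ab}\xi_a\xi_b$. For $\{a,b,c\}=\{1,2,3\}$, direct expansion gives
$$w_a=T_{ab}-T_{ba}+T_{ac}-T_{ca}+U_a, \tag{8}$$
where
$$T_{ab}=\alpha_aH_{ab}-\alpha_bH_{aa},\qquad U_a=2\alpha_aH_{bc}-\alpha_bH_{ac}-\alpha_cH_{ab}.$$
Let $T=\max|T_{ab}|$ and $U=\max|U_a|$. We claim that
$$U\le10\,T. \tag{9}$$
The proof uses only that $\alpha\ne0$ and that $H$ is positive semidefinite on $\alpha^\perp$. By symmetry and homogeneity, we may assume that $\alpha_1=1$ and $|\alpha_2|,|\alpha_3|\le1$. Subtracting $H_{11}\alpha\alpha^\top$ from $H$ changes neither $T_{ab}$, nor $U_a$, nor the quadratic form on $\alpha^\perp$. So we may also assume that $H_{11}=0$.

For $b=2,3$ we then have $|H_{1b}|=|T_{1b}|\le T$, and the vector $f_b=e_b-\alpha_be_1\in\alpha^\perp$ satisfies
$$\langle Hf_b,f_b\rangle=-T_{b1}-\alpha_bH_{1b}\le2T.$$
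By the Cauchy–Schwarz inequality,
$$|H_{23}-\alpha_2H_{13}-\alpha_3H_{12}|=|\langle Hf_2,f_3\rangle|\le2T.$$
Hence $|H_{23}|\le4T$, and (9) follows.

*Step 3: No monomial dominates.* Consider the seven numbers $U$ and $|T_{ab}|$, $a\ne b$. By (7) and (8), the largest is positive. We claim that the second largest is at least $\varepsilon=\kappa/10$ times the largest. If the largest is $U$, this follows from (9). Suppose that the largest is $|T_{ab}|=T$ and that the other six are less than $\varepsilon T$. Then (8) gives $|w_a|>T/2$ and $|w_c|<\kappa T/2$, contrary to (7).

Each of the seven numbers is a cubic monomial in $\xi_1,\xi_2,\xi_3$ times a coefficient $k_i\ge0$ that depends only on $G$ and $\eta$. By (6), it lies between $\mu^3k_i\lambda^{s_ij}$ and $k_i\lambda^{s_ij}$, where the exponents $s_i$ are
$$1,\quad 2,\quad s,\quad 2s,\quad 1+s,\quad 2+s,\quad 1+2s.$$
These are distinct because $s>1$ and $s\ne2$. By the claim, there are $i\ne l$ with $k_i,k_l>0$ and
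$$\varepsilon\mu^3\le (k_i/k_l)\,\lambda^{(s_i-s_l)j}\le(\varepsilon\mu^3)^{-1}.$$
For each of the 21 pairs $\{i,l\}$, this confines $j$ to an interval whose length depends only on $\lambda$ and $\mu$. □

**Remark 2.3.** If $\mu=\lambda^2$, a linear isomorphism carries all the $x_j$ to the boundary of a revolution cone. For $y$ on the axis, every extreme ray then carries a critical point. The face lattice that we construct must therefore control the values of $\lambda$ and $\mu$.

## 3. The five-dimensional case

For a polytope $P$, write $\widehat P=\operatorname{cone}(\{1\}\times P)$. We name the faces of a proper polyhedral cone after those of a polytopal section. Thus vertices, edges and polygons are faces of dimension 1, 2 and 3, and two faces are *disjoint* if they share only the origin.

Given a realization, $F'$ denotes the face corresponding to $F$, and $z'$ denotes a generator of the ray corresponding to a vertex $z$. Corresponding faces have the same dimension. We often use the fact that the span of a face meets the cone only in that face.

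Two lists of vectors $(a_i)$ and $(b_i)$ are *equivalent* if a linear isomorphism between their spans sends each $a_i$ to a positive multiple of $b_i$.

### 3.1. Gluing and transmitting

**Lemma 3.1.** *Let $K_1,K_2\subseteq\mathbb R^5$ be proper polyhedral cones, and identify a facet of $K_1$ with a facet of $K_2$ by a linear isomorphism. Then suitable linear copies of $K_1$ and $K_2$ meet in this common facet $F$, and their union is a proper polyhedral cone. The proper faces of the union are the proper faces of the two copies other than $F$.*

**Proof.** Use coordinates $(x,t)\in\mathbb R^4\times\mathbb R$. Place $F$ in $\{t=0\}$, $K_1$ in $\{t\ge0\}$, and $K_2$ in $\{t\le0\}$. Choose $(e,0)$ in the relative interior of $F$ and apply the map $(x,t)\mapsto(x+\rho|t|e,\,t)$, which is linear on each half-space.

A facet inequality $\varphi(x)+\beta t\ge0$ of $K_1$, other than that of $F$, has $\varphi(e)>0$. It becomes $\varphi(x)+(\beta-\rho\varphi(e))t\ge0$. At the image of a generator $(x,t)$ of $K_2$ with $t<0$, the left-hand side equals $\varphi(x)+\beta t+2\rho|t|\varphi(e)$, which is positive for large $\rho$. The same holds with the two cones exchanged.

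The union is therefore the solution set of all these inequalities, and each of them cuts out the same facet as before. The union is pointed because its facets are. □

We call this operation *gluing along $F$*.

**Lemma 3.2.** *Let $F_1,F_2$ be disjoint faces of a proper polyhedral cone. Let $\operatorname{cone}\{a_i,b_i\}$ be a family of edges with $a_i\in F_1$ and $b_i\in F_2$, each disjoint from some other edge of the family. Suppose that a vector $p\ne0$ can be written as $p=\alpha_ia_i+\beta_ib_i$ for every $i$. Then $\alpha_i\beta_i<0$, and the lists $(a_i)$ and $(b_i)$ are equivalent.*

**Proof.** Take a linear form that is nonnegative on the cone and vanishes there exactly on an edge of the family disjoint from the $i$-th. It vanishes at $p$ and is positive at $a_i$ and $b_i$. Hence $\alpha_i\beta_i<0$.

Since $b_i\notin\operatorname{span}F_1$ and $a_i\notin\operatorname{span}F_2$, the vector $p$ lies in neither span. Both spans thus embed in the quotient by $\mathbb Rp$, where $a_i$ is a positive multiple of $b_i$. □

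### 3.2. A ring of prisms

Let $M\ge2$ be a large absolute constant, to be fixed in Lemma 3.3. Let $h$ be a real $2\times2$ matrix, $q_0\in\mathbb R^2$, and $m\ge5$. We call $(h,q_0,m)$ *admissible* if $\|h-I\|\le M^{-2}$ and the points $q_j=h^jq_0$ satisfy two conditions:

- the polygon $Q^+=\operatorname{conv}\{q_{-1},q_0,\dots,q_m\}$ lies in the closed unit disc;
- for $0\le j<m$, the segments $[q_{j-1},q_j]$ and $[q_j,q_{j+1}]$ are distinct sides of $Q^+$.

The sequence $(q_j)$ is allowed to be periodic. Put $Q=\operatorname{conv}\{q_0,\dots,q_m\}$.

Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega=\exp(2\pi\mathrm i/5)$, $\gamma_a=(\omega^a,\omega^{2a})$, and $d_a=\gamma_{a+1}-\gamma_a$. The five points $\gamma_a$ are the vertices of a simplex, so $d_0,\dots,d_3$ form a basis. Put $L_0q=(0,q)$, and define linear forms $\zeta_a$ on $\mathbb R^2$ by
$$L_0(hq-q)=\sum_{a=0}^3\zeta_a(q)\,d_a,\qquad \zeta_4=0 .$$
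Set $L_{a+1}q=L_aq+\zeta_a(q)d_a$ for $0\le a\le4$, and $X_a(q)=\gamma_a+L_aq$ for $0\le a\le 5$. Then
$$X_{a+1}(q)-X_a(q)=(1+\zeta_a(q))\,d_a,\qquad X_5(q)=X_0(hq).$$
Both $\|\zeta_a\|$ and $\|L_a-L_0\|$ are $O(M^{-2})$. All implied constants in this subsection are absolute.

Define
$$z_{5j+a}=X_a(q_j),\qquad Q_a=X_a(Q)\qquad(0\le j\le m,\ 0\le a\le4).$$
The index of $Q_a$ is read modulo 5. For large $M$, the polygons $Q_a$ are pairwise disjoint, and
$$z_{t+1}-z_t\ \text{ is a positive multiple of }d_a\qquad(0\le t\le5m+3,\ t\equiv a \bmod 5). \tag{10}$$

Let $\Delta\subseteq\mathbb R^2$ be an equilateral triangle centered at $0$, with inradius $M$ and with no side parallel to a side of $Q^+$. For each vertex $\tau$ of $\Delta$ and $0\le a\le4$, consider the segment
$$S_{a,\tau}=L_a\tau+\Big[\tfrac16(2\gamma_a+\gamma_{a+1}),\ \tfrac16(\gamma_a+2\gamma_{a+1})\Big],$$
which is parallel to $d_a$. The *ring* $R$ is the convex hull of the points $z_t$ and these fifteen segments.

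**Lemma 3.3.** *If $M$ is large enough, then for every admissible triple the ring $R$ is a 4-polytope with the following properties.*

(a) *Each $Q_a$ is a face, and $B=\operatorname{conv}(Q_0\cup Q_1)$ is a facet.*

(b) *For each $a$ there is a sequence of facets, all triangular prisms, in which consecutive prisms share two lateral edges. Every segment $[z_t,z_{t+1}]$ with $t$ as in (10) is a lateral edge of one of them.*

(c) *No proper face meets two polygons $Q_a,Q_b$ with $b-a\equiv\pm2\bmod5$.*

**Proof.** *Step 1: Supporting forms.* Fix $a$. For $\xi\in\mathbb R^2$ with $\|\xi\|\le1/M$, define a linear form $f_\xi$ on $\mathbb R^4$ by
$$f_\xi(\gamma_a)=f_\xi(\gamma_{a+1})=1,\qquad f_\xi(L_aq)=\langle\xi,q\rangle .$$
Since $f_\xi(d_a)=0$,
$$f_\xi(X_a(q))=f_\xi(X_{a+1}(q))=1+\langle\xi,q\rangle,\qquad f_\xi=\tfrac12+\langle\xi,\tau\rangle\ \text{ on }S_{a,\tau}. \tag{11}$$
The form $f_\xi$ is within $O(1/M)$ of the real linear form in the first complex coordinate that equals 1 at $\omega^a$ and $\omega^{a+1}$. That form is negative at the other three powers of $\omega$. Hence $f_\xi<0$ on the three polygons other than $Q_a$ and $Q_{a+1}$, and
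$$f_\xi\le\tfrac13+\langle\xi,\tau\rangle+O(1/M)\quad\text{on }S_{b,\tau}\qquad(b\ne a).$$
For large $M$, the maximum of $f_\xi$ over the sets generating $R$ can thus be attained only on $Q_a$, $Q_{a+1}$ and the segments $S_{a,\tau}$.

Taking $\xi=0$ shows that $R$ has dimension 4 and that $\operatorname{conv}(Q_a\cup Q_{a+1})$ is a facet. Each $Q_a$ is the intersection of two such facets. This proves (a).

*Step 2: The prisms.* Given a direction in $\mathbb R^2$, choose $\xi$ in that direction so that
$$\max_{\Delta}\langle\xi,\cdot\rangle-\max_{Q^+}\langle\xi,\cdot\rangle=\tfrac12 .$$
Then $\|\xi\|\le1/(2M-2)\le1/M$. Note that $Q_a\subseteq X_a(Q^+)$ and $Q_{a+1}\subseteq X_{a+1}(Q^+)$. For $a=4$, the second inclusion holds because $Q_0=X_5(\operatorname{conv}\{q_{-1},\dots,q_{m-1}\})$.

Rotate the direction so that the exposed face of $Q^+$ runs through $q_0,[q_0,q_1],q_1,\dots$, ending at $q_m$ if $a\le3$ and at $q_{m-1}$ if $a=4$. By (11), the face of $R$ exposed by $f_\xi$ is the convex hull of the following parallel segments:

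- $[z_{5j+a},z_{5j+a+1}]$, for each vertex $q_j$ of the exposed face of $Q^+$;
- $S_{a,\tau}$, for each vertex $\tau$ of the exposed face of $\Delta$.

There are three segments when $\xi$ is normal to a side of $Q^+$ or of $\Delta$, and two otherwise. Modulo $d_a$, the segments become the points $\gamma_a+L_aq_j$ and $\frac12\gamma_a+L_a\tau$. The two kinds of points lie in distinct parallel planes. So when there are three segments they are not coplanar, and their convex hull is a triangular prism. Consecutive prisms share the two segments exposed in between. This proves (b).

*Step 3: Locality.* Let $f=(f_1,f_2)\in\mathbb C^2$ be a unit vector such that $\langle f,\cdot\rangle$ attains its maximum over $R$ on some $Q_a$. This maximum is $O(1)$. On one of the segments $S_{0,\tau}$ the form is at least $M\|f_2\|-O(1)$. Hence $\|f_2\|=O(1/M)$, and
$$\langle f,\cdot\rangle=\langle f_1,\omega^b\rangle+O(1/M)\quad\text{on }Q_b\qquad(0\le b\le4).$$
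No nonzero linear form is maximal at two nonadjacent vertices of a regular pentagon. By compactness, for forms of norm one, one of the two values falls short of the maximum by a positive absolute constant. This proves (c) for large $M$. □

Fix such an $M$. We now attach to the ring a facet that records the shape of five of its vertices.

Mark five distinct vertices $q_{j_0},\dots,q_{j_4}$ of $Q$, and let $Q^\flat$ be their convex hull. First glue to $\widehat R$, along $\widehat B$, the cone over a pyramid with base $B$. The result has a facet that is a pyramid over $Q_0$.

Next let $Y\subseteq\mathbb R^3$ be a pyramid with base $Q$ and apex $w$. Put $Y^\flat=\operatorname{conv}(Q^\flat\cup\{w\})$ and
$$D=\operatorname{conv}\big((Y\times\{0\})\cup(Y^\flat\times\{1\})\big).$$
This is a "forgetful transmitter" in the manner of [9]. Glue $\widehat D$ along $Y\times\{0\}$ to the pyramid over $Q_0$, identifying $(q_j,0)$ with $z_{5j}$.

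We call the resulting cone a *block*. Its *free facet* is the pentagonal pyramid $Y^\flat\times\{1\}$, with base vertices $r_i=(q_{j_i},1)$.

**Lemma 3.4.** *Let $K$ be obtained by gluing a cone to a block along its free facet. In every realization of $K$, the following hold.*

(a) *For each $a$ there is a vector $p_a$ which, for every $t$ as in (10), is a linear combination of $z_t'$ and $z_{t+1}'$ with nonzero coefficients of opposite signs.*

(b) *The five lists $(z'_{5j+a})_{0\le j\le m}$, $0\le a\le4$, are equivalent.*

(c) *A linear automorphism $g$ of $\operatorname{span}Q_0'$ sends $z'_{5j}$ to a positive multiple of $z'_{5j+5}$ for all $0\le j<m$.*

(d) *The lists $(z'_{5j_i})_{0\le i\le4}$ and $(r_i')_{0\le i\le4}$ are equivalent.*

**Proof.** By Lemma 3.1, all the faces used below survive the gluings.

In a realization of a triangular prism, the three quadrilaterals span three hyperplanes of a four-dimensional space. These have a common vector $p\ne0$. Their pairwise intersections are the spans of the lateral edges, so $p$ lies in all three of those spans. Any two of the lateral edges determine the line $\mathbb Rp$. Hence a single vector $p_a$ serves for the whole sequence of prisms in Lemma 3.3(b).

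Lemma 3.2, applied to $Q_a'$ and $Q_{a+1}'$, now gives (a). It also shows that the lists $(z_t')$ and $(z_{t+1}')$, with $t$ as in (10), are equivalent. The cases $a\le3$ give (b). Composing all five isomorphisms gives (c).

For (d), note that $\Gamma=\operatorname{conv}((Q\times\{0\})\cup(Q^\flat\times\{1\}))$ is a facet of $D$ and that each quadrilateral $[w,q_{j_i}]\times[0,1]$ is a face of $D$. In the realization, the span of the edge $\{w\}\times[0,1]$ contains a vector $p\ne0$ of the hyperplane $\operatorname{span}\Gamma'$. The span of the $i$-th quadrilateral contains $p$ and meets that hyperplane exactly in $\operatorname{span}\{z'_{5j_i},r_i'\}$. Lemma 3.2 therefore applies to the faces corresponding to $Q_0$ and $Q^\flat\times\{1\}$. □

### 3.3. Fixing the eigenvalues

A block forces its polygon to be an orbit of a map $g$, but we still have to determine $g$. For this we use a second block, whose orbit is periodic. Write $\psi(\theta)=(1,\cos\theta,\sin\theta)$.

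**Lemma 3.5.** *There are $\lambda,\mu$ satisfying (5) and $1-\mu<M^{-2}$, an integer $N\ge2\pi M^2$, and distinct $j_0,\dots,j_4\in\{0,\dots,N-1\}$ such that the list $(x_0,\dots,x_4)$ from (4) is equivalent to $(\psi(2\pi j_i/N))_{0\le i\le4}$.*

**Proof.** Start with any $\lambda,\mu$ satisfying (5) and $1-\mu<M^{-2}$. These are open conditions. Some nonzero quadratic form vanishes at $x_0,\dots,x_4$. It is nondegenerate, because any three of these vectors are independent. In suitable coordinates we thus have $x_i=\rho_i\psi(\theta_i)$ with $\rho_i\ne0$.

By convex position, the linear relation among any four of the $x_i$ has two positive and two negative coefficients. The same is true of the $\psi(\theta_i)$. So any four of the $\rho_i$ have a positive product. All the $\rho_i$ therefore have the same sign, which we may take to be positive.

Move the $\theta_i$ slightly to rational multiples of $2\pi$, with a common denominator $N\ge2\pi M^2$. This gives vectors $\tilde x_i$ close to $x_i$. The projective map between two projective frames depends continuously on the frames. Hence some matrix $\tilde g$ close to $\operatorname{diag}(1,\lambda,\mu)$ sends $\tilde x_i$ to a positive multiple of $\tilde x_{i+1}$ for $0\le i\le3$.

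The eigenvalues of $\tilde g$ are positive and distinct, and $\tilde x_0$ has nonzero components along the three eigenlines. Divide $\tilde g$ by its largest eigenvalue and take these components as a basis. Then $\tilde x_i$ is a positive multiple of $(1,\tilde\lambda^i,\tilde\mu^i)$, with $(\tilde\lambda,\tilde\mu)$ close to $(\lambda,\mu)$. This pair has the required properties. □

Fix these data once and for all, and consider two blocks.

- The block $W_m$, for $m\ge5$, has $h=\operatorname{diag}(\lambda,\mu)$, $q_0=(\frac12,\frac12)$, and marked vertices $q_0,\dots,q_4$.
- The block $W$ has $h$ equal to the rotation by $2\pi/N$, $q_0=(1,0)$, $N$ in place of $m$, and marked vertices $q_{j_0},\dots,q_{j_4}$.

Both triples are admissible. By Lemma 3.5, the two free facets are linearly isomorphic by a map that matches the vertices $r_i$. Let $K_m\subseteq\mathbb R^5$ be obtained by gluing $W_m$ and $W$ along these facets. From now on, $R$, $z_t$, $Q_a$ and $p_a$ refer to $W_m$.

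**Proposition 3.6.** *In every realization of $K_m$, each of the five faces $Q_a'$ is linearly isomorphic to $C_m$.*

**Proof.** We first apply Lemma 3.4(c) to $W$. It gives a three-dimensional cone with cyclically ordered generators $u_0,\dots,u_{N-1}$ and a linear map $g$ that sends each extreme ray to the next. Any three of the $u_j$ are independent, and $g^N$ fixes all their rays. So $g^N$ is a positive scalar. After rescaling, $g^N=I$ and $u_j=g^ju_0$.

Choose an inner product for which $g$ is orthogonal. The vector $e=\frac1N\sum_ju_j$ is nonzero and fixed by $g$, and $u_0-e\perp e$. On the plane $e^\perp$, the map $g$ is an isometry of order $N\ge3$, hence a rotation. Its angle is $\pm2\pi/N$, because $u_j$ and $u_{j+1}$ span an edge. Thus $(u_j)$ is equivalent to $(\psi(2\pi j/N))$.

Now apply Lemma 3.4(d) to both blocks and use Lemma 3.5. We find that $(z_0',z_5',\dots,z_{20}')$ is equivalent to $(x_0,\dots,x_4)$. Choose coordinates in $\operatorname{span}Q_0'$ accordingly.

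Let $g$ now be the map of Lemma 3.4(c) for $W_m$. Both $g$ and $\operatorname{diag}(1,\lambda,\mu)$ send the rays of $x_0,\dots,x_3$ to those of $x_1,\dots,x_4$. They therefore agree up to a positive scalar. By induction, $z'_{5j}$ is a positive multiple of $x_j$ for $0\le j\le m$. Lemma 3.4(b) completes the proof. □

### 3.4. Counting over all the faces

**Theorem 3.7.** *There is an absolute constant $c_0$ such that $\operatorname{card}[Z(y,K')]\le c_0$ for every $m\ge5$, every realization $K'$ of $K_m$, and every $y$.*

**Proof.** Call $z_1,\dots,z_{5m+3}$ the *ordinary* vertices of $K_m$, and call the other vertices *exceptional*. The exceptional vertices are $z_0$, $z_{5m+4}$, endpoints of the fifteen segments, the apex added over $B$, and the vertices of $W$. There are at most $k=5N+70$ of them.

Let $F$ be a proper face of $K_m$. We show that $F'$ satisfies (3) with $C=Q_a'$ for some $a$, and with $V$ taken from a list of bounded length. Let $V_0$ be the span of the exceptional vertices of $F'$.

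The copy of $\widehat R$ in $K_m$ has nonempty interior, so its intersection with $F$ is a proper face of $\widehat R$. By Lemma 3.3(c), there are two cases.

*Case 1: All ordinary vertices of $F$, if there are any, lie in a single $Q_a$.* Then $V=V_0$ and $C=Q_a'$ satisfy (3).

*Case 2: The ordinary vertices of $F$ lie in $Q_a\cup Q_{a+1}$, and both polygons contain some.* Let $f$ be a linear form whose maximizers on $R$ form the corresponding face of $R$. Take ordinary vertices $z_t\in Q_a$ and $z_s\in Q_{a+1}$ of $F$. The points $z_{t+1}$ and $z_{s-1}$ belong to $R$. By (10), the first gives $f(d_a)\le0$ and the second gives $f(d_a)\ge0$.

Hence $f(d_a)=0$, and $F$ contains $z_{s-1}$ whenever it contains an ordinary vertex $z_s\in Q_{a+1}$. For every such $s$, Lemma 3.4(a) yields
$$p_a\in\operatorname{span}F',\qquad z_s'\in\mathbb Rp_a+\mathbb R_+z_{s-1}'\subseteq\mathbb Rp_a+Q_a'.$$
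So $V=V_0+\mathbb Rp_a$ and $C=Q_a'$ satisfy (3).

At most $10\cdot2^k$ pairs $(V,C)$ arise in this way. By Lemma 2.1 and Propositions 3.6 and 2.2, each pair accounts for at most $c_1(\lambda,\mu)$ elements of $Z(y,K')$. At most one further element is interior to $K'$. We may take $c_0=1+10\cdot2^kc_1(\lambda,\mu)$, since $N$, $\lambda$ and $\mu$ do not depend on $m$. □

**Proof of Corollary 1.3.** The cone $K_m$ has at least $5m$ extreme rays, so the polytopal sections of these cones have infinitely many combinatorial types. Let $P$ have one of these types, and take the given interior point as origin. Put $y=(1,0)\in\mathbb R\times\mathbb R^4$. If $z$ is an equilibrium, then $u=(1,z)/(1+\|z\|^2)$ lies in $\widehat P$, and
$$y-u=\frac{(\|z\|^2,\,-z)}{1+\|z\|^2}$$
is orthogonal to $u$ and nonnegative on $\widehat P$. Thus $z\mapsto u$ is an injection into $Z(y,\widehat P)$, and Theorem 3.7 applies. □

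## 4. Other dimensions

**Proof of Theorem 1.1.** Take $K=K_m\times\mathbb R_+^{n-5}$, which has at least $5m$ nonzero faces. A realization $K''$ of $K$ is generated by a five-dimensional face $K'$, which realizes $K_m$, and by $n-5$ further vectors $g_i$. Since $K''$ has dimension $n$, the $g_i$ are independent modulo $\operatorname{span}K'$.

Every face of $K''$ satisfies (3) with $C=K'$ and with $V$ spanned by the $g_i$ that it contains. For each of these $2^{n-5}$ subspaces, the projector $\Pi$ onto $V^\perp$ is injective on $\operatorname{span}K'$. So $\Pi(K')$ is again a realization of $K_m$ in its own span. Lemma 2.1, Theorem 3.7 and (2) give
$$\mathfrak a(K'')\le2^{n-5}c_0+2\le c_0\,2^n.\qquad\square$$

It remains to prove optimality. Part (a) of Proposition 1.2 rests on the following known result, cf. [5, Lemma 3.3 and Theorem 3.4]. Every 3-polytope is combinatorially equivalent to a polytope $P$ that contains $0$ in its interior and has this property:

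(∗) *the relative interior of each nonempty proper face contains a point $z$ such that $\langle z,\cdot\rangle$ attains its maximum over $P$ exactly on that face.*

Part (b) uses a projective degeneration of a polytope to a simplex, an idea going back to Benzécri [3], together with Seeger's computation for the orthant [10, Proposition 2.10].

**Proof of Proposition 1.2.** (a) The case $n=1$ is trivial. Centered segments and centered regular polygons satisfy (∗). So for $2\le n\le4$ the cone $K$ has a realization $\widehat P$ with $P$ satisfying (∗).

Let $y=(1,0)$. The computation in the proof of Corollary 1.3 shows two things for every nonzero face $F$ of $\widehat P$. The vector $\Pi^Fy$ lies in the relative interior of $F$, and $y-\Pi^Fy$ is positive on every generator outside $F$. Both conditions persist when $y$ is slightly perturbed, and they make $\|\Pi^Fy\|$ a critical value.

Distinct faces have distinct spans, so the quadratic forms $y\mapsto\|\Pi^Fy\|^2$ are distinct. A generic small perturbation of $y$ therefore produces $\mathfrak n(K)$ distinct critical values. The reverse inequality is (1).

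(b) Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_n=K$ with $\dim F_i=i$. Let $f_i\in K^*$ vanish on $K$ exactly along $F_{i-1}$. For $k\ge1$, the map
$$A_kx=\big(k\langle f_1,x\rangle,\ k^2\langle f_2,x\rangle,\ \dots,\ k^n\langle f_n,x\rangle\big)$$
is invertible and sends $K$ into $\mathbb R^n_+$. If $x\in F_i\setminus F_{i-1}$, then $k^{-i}A_kx$ tends to a positive multiple of $e_i$. Hence every point of $\mathbb R_+^n$ is a limit of points of $A_k(K)$. It follows that the metric projection $\pi_k(z)$ onto $A_k(K)$ tends to the positive part $z^+$. The convergence is uniform on compact sets, because projections are nonexpansive.

For $J\subseteq\{1,\dots,n\}$, let $y_J$ be obtained from $y$ by setting to zero the entries outside $J$. Choose $y$ with positive entries so that the numbers $\|y_J\|$ are distinct. Near $z_J=2y_J-y$, the map $z\mapsto2z^+-z$ is a linear isometry, and it sends $z_J$ to $y$. By Brouwer's fixed point theorem, for large $k$ the equation
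$$2\pi_k(z)-z=y$$
has solutions $z_{J,k}$ that tend to $z_J$.

Put $u=\pi_k(z_{J,k})$. Then $y-u=u-z_{J,k}$ is orthogonal to $u$ and belongs to the dual of $A_k(K)$. Thus $u\in Z(y,A_k(K))$, and $u\to y_J$ as $k\to\infty$. For large $k$, the nonempty sets $J$ give $2^n-1$ distinct positive critical values on the realization $A_k(K)$. □

**Remark 4.1.** The constant produced by our proof is very large, and we have not tried to optimize it. The construction relies on prism facets. We do not know whether Theorem 1.1 remains true for cones over simplicial polytopes.
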